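\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Read}{\textsc{Read}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Exact Token Generation in Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer decoder keeps a key-value (KV) cache that grows linearly with the text. Provable methods for compressing the cache are approximate and assume that the keys are clustered or short. We show that, if running time is unrestricted, sublinear memory needs neither approximation nor any assumption on the keys. Every transformer of depth, width and precision $n^{o(1)}$ can generate $n$ tokens from a read-only prompt and seed, exactly, with $n^{2/3+o(1)}$ bits of working memory. This is polynomially less than the length of the text it attends to. When tokens arrive in a one-pass stream, the model can be run exactly in memory equal to its own log-loss on the stream plus $n^{2/3+o(1)}$ bits. For models that remember their context, this is optimal up to the additive term.

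Both results follow from a simulation theorem for computations that repeatedly append to their own history. The theorem also shows that time $t$ on a random-access machine can be simulated in space $O(t^{2/3}\log^{4/3}t)$, and that some problem solvable in linear space needs a chain of thought of length $m^{3/2-o(1)}$ on inputs of length $m$. The simulation takes exponential time, so it bounds the memory that decoding inherently needs and is not a practical decoder.
\end{abstract}

\section{Introduction}

A transformer language model writes one token at a time, and each new token attends to all earlier ones. Decoders therefore keep a KV cache whose size is proportional to the length of the text. In a long chain of thought, most of this cache describes tokens that the model wrote itself.

Zandieh, Han, Mirrokni and Karbasi~\cite{subgen} asked whether decoding can be done with sublinear resources. Their algorithm \textsc{SubGen} achieves this approximately, for an attention head whose keys form few clusters. Some assumption is unavoidable in their setting, because attention over an arbitrary stream of keys and values needs linear memory~\cite{ho}.

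That lower bound lets an adversary choose every key and value. In a real decoder the keys and values are determined by the text, and much of the text is determined by the model. The first fact is easy to use: store the text and recompute everything else. This still takes linear memory. Using the second fact looks circular, since recomputing a forgotten token requires all the tokens before it. We study the following question:
\begin{center}
\emph{Can an arbitrary transformer generate $n$ tokens exactly,\\ with memory polynomially smaller than $n$?}
\end{center}

\subsection{Related Work}

After \textsc{SubGen}, Kochetkova et al.~\cite{balancekv} replaced clusterability by a bound $r$ on the norms of keys and queries. Chen et al.~\cite{tight} and Liberty, Andoni and Kleiner~\cite{lak} showed that the right dependence on this bound is $e^{(1+o(1))r^2}$. For the norms seen in practice this can exceed the size of the cache, which has motivated further geometric assumptions~\cite{aniso}. Without assumptions, Haris and Onak~\cite{ho} proved a linear lower bound on memory. Haverbeck et al.~\cite{hard} ruled out truly sublinear time per attention query, even after polynomial preprocessing, under the Strong Exponential Time Hypothesis. These results treat one head whose inputs are supplied from outside.

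For whole models, Merrill and Sabharwal~\cite{ms} showed that $n$ decoding steps of a log-precision transformer on a prompt of length $m$ can be simulated in space $O(n+\log m)$, and in time about $(n+m)^2$. Linear lower bounds on the length of a chain of thought are known for specific tasks under hard attention~\cite{amiri}.

Our question is an instance of the problem of time versus space. Hopcroft, Paul and Valiant~\cite{hpv} simulated time $t$ on multitape Turing machines in space $O(t/\log t)$, and this logarithmic saving was extended to random-access models~\cite{pr,hlmw}. Williams~\cite{williams} improved the multitape bound to $O(\sqrt{t\log t})$ using the tree evaluation algorithm of Cook and Mertz~\cite{cm}. He asked whether a similar simulation exists for random-access machines (RAMs). The difficulty is that a block of RAM steps can read from very many earlier blocks, at addresses that depend on the data. Attention has the same difficulty. Applying Williams's theorem to the quadratic-time decoder gives only a linear bound.

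A 2026 preprint of OpenAI~\cite{onetape} reports space $T^{2/5}\,\mathrm{polylog}\,T$ for time $T$ on one-tape machines. One tape can simulate $t$ RAM steps, or $t$ decoding steps, in about $t^2$ steps, so that statement gives the exponent $4/5$ for both problems. We obtain $2/3$. We cite the statement from memory and have not consulted its proof. It prompted us to look for a recursion with two scales, and its proof may contain a similar device. Nothing below depends on it.

Several of our tools are borrowed. Computing in registers that already hold other data comes from Ben-Or and Cleve~\cite{bc} and from catalytic computation~\cite{catalytic}. Removing that data by interpolation along a line is the idea of Cook and Mertz~\cite{cm}; see also Goldreich~\cite{goldreich}. We also use Savitch's recursion~\cite{savitch}, arithmetic coding with a language model~\cite{ct,deletang}, and the counting argument behind Barron's inequality~\cite{barron}.

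\subsection{Token Generation Problem}\label{sec:problem}

Tokens are $b$-bit strings. Let $N$ bound the total number of bits in the weights, the prompt, the random seed and the $n$ tokens under consideration. The weights are read-only and are never counted as memory. Every text begins with a fixed start symbol, which we leave out of the notation.

\begin{definition}[Transformer]\label{def:transformer}
An \emph{$(L,w)$-transformer}, where $L\ge1$ and $w\ge b+\log_2N$, assigns $w$-bit hidden states $H_i^0,\dots,H_i^L$ to each position $i$ of a text $a_1,a_2,\dots$. Each of the following is computed by a fixed deterministic program, with access to the weights and to $i$, in workspace $O(w)$:
\begin{itemize}
\item the state $H_i^0$, from $a_i$;
\item the state $H_i^l$, from the states of layer $l-1$ at positions up to $i$, which are fetched one at a time with $N^{O(1)}$ fetches in total;
\item the probability $p(a\mid a_{\le i})$ of any given next token $a$, from $H_i^L$. These probabilities are multiples of $2^{-w}$ and sum to one.
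\end{itemize}
\end{definition}

A finite-precision softmax transformer has this form, with $w$ proportional to its width times its precision, plus $b+\log N$. A layer holds its queries, scans the earlier positions once for the largest scores, and scans them again for the weighted sums and normalizers. The definition places no restriction on norms, temperature or the geometry of the keys. By \emph{exact} we mean bit-for-bit agreement with this finite-precision computation.

We consider two tasks. In both, the output is write-only and all working memory is counted.

\paragraph{Generation.} The prompt and a seed are read-only inputs, and the algorithm must output the next $n$ tokens. Each token is chosen in workspace $O(w)$ from the probabilities $p(\cdot\mid a_{\le i})$, the position and the seed. This covers greedy decoding, sampling with a pseudorandom generator, and sampling with a read-only random tape.

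\paragraph{Streaming.} Tokens $a_1,\dots,a_n$ arrive one at a time and cannot be read again. After each one, the algorithm must output the hidden states at that position and the next-token distribution. The \emph{log-loss} of the stream is
\[
\Loss(a_{\le i})=\sum_{j\le i}\log_2\frac{1}{p(a_j\mid a_{<j})},
\]
and we consider streams for which it is finite.

\subsection{Overview of Contributions}

Our main result, Theorem~\ref{thm:main}, concerns any sequence of $n$ bits in which each bit is computed from all earlier bits using little additional space. It says that the sequence can be produced in space about $n^{2/3}$. The rule may read its entire history many times, in any adaptive order. We derive four consequences. In the first two, $L,w=n^{o(1)}$.
\begin{enumerate}
\item Generation needs only $n^{2/3+o(1)}$ bits (Theorem~\ref{thm:generation}).
\item Streaming needs only $\Loss(a_{\le i})+n^{2/3+o(1)}$ bits. If the model remembers its context, every deterministic algorithm needs $\Loss(a_{\le i})-O(\log n)$ bits on almost all of the model's own texts (Theorem~\ref{thm:stream}). It is standard that a text can be \emph{stored} in about $\Loss$ bits. The new point is that the model can be \emph{run} in that much space.
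\item Time $t$ on a word RAM can be simulated in space $O(t^{2/3}\log^{4/3}t)$ (Corollary~\ref{cor:ram}). This answers Williams's question with exponent $2/3$ in place of $1/2$.
\item Some language decidable in linear space needs $m^{3/2-o(1)}$ RAM steps, and $m^{3/2-o(1)}$ chain-of-thought tokens, on inputs of length $m$ (Corollary~\ref{cor:lower}).
\end{enumerate}

The algorithm cuts the sequence into blocks of $B$ bits. By summing over all guesses for its contents, each block is written as a low-degree polynomial in the earlier bits. This polynomial can be evaluated in space about $B$, although it has up to $n$ variables. We supply those variables in two ways.

The most recent $W$ bits are added into a shared array, on top of whatever it holds, and interpolation cancels the old contents. The recursive calls that do this are made \emph{outside} the evaluation, so each leaves only a few counters on the stack. Older bits are recomputed on demand \emph{inside} the evaluation. Such a call leaves about $B$ bits on the stack, but it moves back about $W$ positions. Up to logarithmic factors, the memory is
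\[
\underbrace{W}_{\text{shared array}}+\underbrace{n/B}_{\text{calls to recent bits}}+\underbrace{(n/W)\cdot B}_{\text{calls to old bits}},
\]
which is $O(n^{2/3})$ for $B=n^{1/3}$ and $W=n^{2/3}$.

We address only the memory half of the question in~\cite{subgen}. Our bound on the running time is $\exp(n^{2/3+o(1)})$. We also do not prove that the exponent $2/3$ is optimal.

\section{Sublinear Memory Algorithm}

\subsection{Autoregressive Rules}

The algorithm uses only the following description of the process that it simulates.

\begin{definition}[Rule]\label{def:rule}
Let $A$ be a fixed deterministic Turing machine that receives a read-only input $z$, an index $i$, and oracle access to a string of $i-1$ bits. It \emph{generates} $x\in\{0,1\}^n$ from $z$ if
\[
x_i=A(z,i;\,x_1,\dots,x_{i-1})\qquad\text{for every } i\in[n].
\]
It is an \emph{$(s,Q)$-rule} if each of these $n$ computations uses at most $s$ bits of workspace and makes at most $Q$ oracle calls. The workspace includes the oracle address, and we require $s\ge\log_2(n+|z|)$ and $Q\ge1$.
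\end{definition}

Nothing is assumed about the behavior of $A$ on other histories. A halting computation never repeats a configuration, so we may take $Q\le2^{O(s)}$. Put
\[
\ell=\lceil\log_2(2nQ+2)\rceil=O(s),\qquad \FF=\mathrm{GF}(2^\ell).
\]
An irreducible polynomial defining $\FF$ can be found by exhaustive search in space $O(\ell)$, and field operations take the same space. We identify bits with $0,1\in\FF$. Since $\FF$ has characteristic two, adding an element twice has no effect.

\subsection{Block Polynomials}

We first turn one step of the rule into a polynomial. We say that a polynomial is \emph{evaluable in space $S$} if an algorithm with access to $z$ computes its value at any point $y$ over $\FF$ in workspace $S$, requesting coordinates of $y$ one at a time and as often as it likes.

\begin{lemma}[One step]\label{lem:step}
For each $i\in[n]$ there is a polynomial $P_i\in\FF[y_1,\dots,y_{i-1}]$ of total degree less than $2Q$ with $P_i(x_{<i})=x_i$. It is evaluable in space $O(s\ell)$, uniformly in $i$.
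\end{lemma}

\begin{proof}
Fix $z$ and $i$. A \emph{checkpoint} is either a configuration of $A$ within space $s$ that is about to query an address $j<i$, or one of two symbols $\mathsf{halt}_0,\mathsf{halt}_1$. A checkpoint is described by $O(s)$ bits.

For a querying checkpoint $u$ and a bit $\beta$, let $\mathrm{next}_\beta(u)$ be the next checkpoint reached when the answer is $\beta$. Halting with output $\gamma$ counts as reaching $\mathsf{halt}_\gamma$. If the machine instead exceeds its space, loops, or makes an invalid query or output, let $\mathrm{next}_\beta(u)=\mathsf{halt}_0$. With a step counter, this function is computable in space $O(s)$. So is the first checkpoint $u_0$ reached from the initial configuration.

Define a matrix $M(y)$ indexed by checkpoints. If $u$ queries address $j$, set
\[
M(y)_{u,v}=(1-y_j)\,\mathbf 1[v=\mathrm{next}_0(u)]+y_j\,\mathbf 1[v=\mathrm{next}_1(u)].
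\]
If $u$ is a halting symbol, set $M(y)_{u,v}=\mathbf 1[u=v]$. Let $q=\lceil\log_2Q\rceil$ and
\[
P_i(y)=\big(M(y)^{2^q}\big)_{u_0,\,\mathsf{halt}_1}.
\]
The degree is at most $2^q<2Q$. At $y=x_{<i}$, each row of $M(y)$ has a single nonzero entry, equal to one, which marks the next checkpoint. The run from $u_0$ reaches $\mathsf{halt}_{x_i}$ within $Q$ transitions and stays there. Hence $P_i(x_{<i})=x_i$.

To evaluate $P_i$, apply recursively
\[
\big(M^{2^{e}}\big)_{u,v}=\sum_{u'}\big(M^{2^{e-1}}\big)_{u,u'}\big(M^{2^{e-1}}\big)_{u',v}.
\]
There are $q\le\ell$ levels. Each stores a constant number of checkpoints and field elements, which is $O(s)$ bits. An entry of $M(y)$ takes space $O(s)$ and at most one request.
\end{proof}

Composing $B$ of these polynomials could raise the degree to about $Q^B$. Guessing the whole block avoids this. Fix $B\in[n]$ and split $[n]$ into consecutive blocks $I_1,\dots,I_K$, where $K=\lceil n/B\rceil$. Every block has length $B$, except that the last may be shorter.

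\begin{lemma}[One block]\label{lem:block}
Let $i\in I_k$, and let $\bar x=(x_1,\dots,x_{(k-1)B})$ consist of the bits before block $k$. There is a polynomial $G_i$ in $(k-1)B$ variables, evaluable in space $O(B+s\ell)$ uniformly in $i$, such that
\begin{equation}\label{eq:line}
\sum_{\lambda\in\FF\setminus\{0\}}G_i(\bar x+\lambda r)=x_i
\qquad\text{for every } r\in\FF^{(k-1)B}.
\end{equation}
\end{lemma}

\begin{proof}
For $\tau\in\{0,1\}^{I_k}$, let $\tau_{<j}$ denote its coordinates before position $j$. Define
\[
G_i(y)=\sum_{\tau\in\{0,1\}^{I_k}}\tau_i\prod_{j\in I_k}\big(1+\tau_j+P_j(y,\tau_{<j})\big).
\]
To evaluate this, we store $\tau$, a constant number of indices, a running sum and a running product, and we evaluate one $P_j$ at a time. By Lemma~\ref{lem:step} this takes space $O(B+s\ell)$.

Consider $y=\bar x$. If $\tau$ agrees with $x$ on $I_k$, then every factor is $1+x_j+x_j=1$. Otherwise, let $j$ be the first position at which they differ. Then $(\bar x,\tau_{<j})=x_{<j}$, so factor $j$ is $1+\tau_j+x_j=0$. Therefore $G_i(\bar x)=x_i$.

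The degree of $G_i$ is less than $2BQ\le|\FF|-2$. The same bound holds for the univariate polynomial $\lambda\mapsto G_i(\bar x+\lambda r)$, whose constant term is $x_i$. The sum $\sum_{\lambda\ne0}\lambda^e$ vanishes for $0<e<|\FF|-1$. For $e=0$ it equals one, because $|\FF|-1$ is odd. This proves~\eqref{eq:line}.
\end{proof}

\subsection{Shared Register Data Structure}

Fix an integer $h\ge1$. The data structure consists of $h$ registers $R_0,\dots,R_{h-1}\in\FF^B$, shared by all recursive calls. Block $k$ is assigned the register $R[k]:=R_{k\bmod h}$. For a position $j\in I_k$, we write $\cell(j)$ for coordinate $j-(k-1)B$ of $R[k]$.

A block $k'<k$ is \emph{near} $k$ if $k-k'<h$, and \emph{far} from $k$ otherwise. Block $k$ and the blocks near it have distinct registers. A far block may share its register with any of them.

\begin{algorithm}[t]
\caption{Generating the sequence without storing it}\label{alg:main}
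\begin{algorithmic}[1]
\STATE \textbf{inputs:} $z$, the bounds $n,s,Q$, and parameters $B,h$
\STATE set all registers to zero
\STATE \textbf{for} $i=1,\dots,n$ \textbf{output} $\Read(i)$
\item[] \hrulefill
\item[] \textbf{Procedure} $\Read(j)$, where $j\in I_k$
\STATE $c\gets\cell(j)$; \ $\Add(k)$
\STATE $c'\gets\cell(j)$; \ $\Add(k)$
\STATE \textbf{return} $c+c'$
\item[] \hrulefill
\item[] \textbf{Procedure} $\Add(k)$
\FOR{$\lambda\in\FF\setminus\{0\}$}
\FOR{each block $k'$ near $k$}
\STATE $R[k']\gets\lambda R[k']$; \ $\Add(k')$ \label{line:load}
\ENDFOR
\FOR{$i\in I_k$}
\STATE $g\gets G_i(y)$, where a request for $y_j$ is answered by $\cell(j)$ if $j$ lies in a block near $k$, and by $\Read(j)$ otherwise \label{line:eval}
\STATE $\cell(i)\gets\cell(i)+g$; \ release the workspace of the evaluation \label{line:acc}
\ENDFOR
\FOR{each block $k'$ near $k$}
\STATE $\Add(k')$; \ $R[k']\gets\lambda^{-1}R[k']$ \label{line:unload}
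\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $X_k\in\FF^B$ be the restriction of $x$ to $I_k$, padded with zeros if necessary. The procedures in Algorithm~\ref{alg:main} maintain the following invariant.

\begin{lemma}[Correctness of \Add{} and \Read]\label{lem:add}
For every $k\in[K]$ and every initial content of the registers:
\begin{enumerate}
\item $\Add(k)$ terminates, and its only net effect is to replace $R[k]$ by $R[k]+X_k$.
\item For $j\in I_k$, $\Read(j)$ returns $x_j$ and has no net effect on the registers.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given $k$, the first statement implies the second. The first call to $\Add(k)$ gives $c'=c+x_j$, and the second call restores the register.

We prove the first statement by induction on $k$. Assume both statements for all earlier blocks; for $k=1$ there are none, and no recursive call is made. Define $r\in\FF^{(k-1)B}$ by letting $r_j$ be the initial value of $\cell(j)$ if $j$ lies in a block near $k$, and $r_j=0$ otherwise.

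Consider an iteration $\lambda$ that starts with every register other than $R[k]$ at its initial value. By induction, line~\ref{line:load} changes only $R[k']$. The near blocks have distinct registers, so after this loop
\[
\cell(j)=x_j+\lambda r_j\qquad\text{for every $j$ in a near block.}
\]
If $j$ lies in a far block, then $\Read(j)$ returns $x_j=x_j+\lambda r_j$. It also restores every register before the evaluation resumes. Line~\ref{line:acc} changes only $R[k]$, which belongs to no near block. Thus every request in line~\ref{line:eval} is answered according to the same point $\bar x+\lambda r$, and the iteration adds $G_i(\bar x+\lambda r)$ to $\cell(i)$ for each $i\in I_k$.

Line~\ref{line:unload} then removes $X_{k'}$ and undoes the scaling. The next iteration therefore starts in the assumed state, with the same vector $r$. By~\eqref{eq:line}, the total added to $\cell(i)$ over all iterations is $x_i$.
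\end{proof}

\subsection{Autoregressive Simulation: Main Theorem}

It remains to bound the stack and choose $B$ and $h$.

\begin{theorem}[Efficiency and correctness of Algorithm~\ref{alg:main}]\label{thm:main}
Suppose that an $(s,Q)$-rule generates $x\in\{0,1\}^n$ from $z$, with $s\le n$, and let $\ell=\lceil\log_2(2nQ+2)\rceil$. Given $z,n,s,Q$, a deterministic Turing machine writes $x$ to a write-only output using
\[
O\big((n\ell)^{2/3}+\ell\sqrt{ns}\big)
\]
bits of workspace. In particular, the workspace is $n^{2/3+o(1)}$ if $s=n^{o(1)}$, and more generally if $s\le n^{1/3+o(1)}$ and $\log Q\le n^{o(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:add}, Algorithm~\ref{alg:main} outputs $x$ for every choice of $B$ and $h$.

\paragraph{Memory and Runtime.}
The registers occupy $hB\ell$ bits. At any moment, the unfinished calls to \Add{} have block numbers $K\ge k_1>k_2>\dots>k_D\ge1$. The innermost call uses $O(B+s\ell)$ local bits. Every other call $k_e$ is suspended in one of two ways.

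\emph{Case 1: in line~\ref{line:load} or line~\ref{line:unload}.} No evaluation is in progress in this call. It stores only $k_e$, $\lambda$, $k'$ and its place in the program, which is $O(\ell)$ bits. There are at most $K$ such calls.

\emph{Case 2: in line~\ref{line:eval}, waiting for \Read.} The call also stores the suspended evaluation and the local variables of \Read. By Lemma~\ref{lem:block} this is $O(B+s\ell)$ bits. The requested block is far, so $k_e-k_{e+1}\ge h$. There are at most $K/h$ such calls.

Write $\phi=B+s\ell$. Since $K\le2n/B$, the total workspace is
\begin{equation}\label{eq:space}
O\Big(hB\ell+\frac{n\ell}{B}+\frac{n\phi}{hB}+\phi\Big).
\end{equation}
Choose
\[
B=\big\lceil(n\ell)^{1/3}\big\rceil,\qquad h=\Big\lceil\frac1B\sqrt{n\phi/\ell}\,\Big\rceil.
\]
Since $\ell=O(s)=O(n)$, we have $B\le n$ once $n$ exceeds a constant; for smaller $n$ we simply store $x$. With this choice,~\eqref{eq:space} is
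\[
O\big(\sqrt{n\phi\ell}+(n\ell)^{2/3}+B\ell+s\ell\big).
\]
Here $\sqrt{n\phi\ell}\le\sqrt{nB\ell}+\ell\sqrt{ns}$ and $\sqrt{nB\ell}=O((n\ell)^{2/3})$. Also $B=O((ns)^{1/3})$ and $s\le\sqrt{ns}$, so the last two terms are $O(\ell\sqrt{ns})$. This proves the space bound. The machine is deterministic and halts, so its running time is at most exponential in that bound.
\end{proof}

If $s>n$, storing $x$ takes space $O(s)$. Adding a term $O(s)$ therefore makes the theorem valid for all $s$.

\section{Applications}

\subsection{End-to-End Token Generation}

The following standard observation says that a transformer needs no cache if it can read its text.

\begin{lemma}[Forward pass without a cache]\label{lem:forward}
Given oracle access to the bits of $a_{\le i}$, the states $H_i^0,\dots,H_i^L$ of an $(L,w)$-transformer can be computed in space $O(Lw)$ with $N^{O(L)}$ oracle calls. Each probability $p(a\mid a_{\le i})$ can then be computed with no further calls.
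\end{lemma}

\begin{proof}
To compute $H_i^l$, run the program for layer $l$ and serve each fetch by a recursive call. The recursion has depth at most $L+1$. Each level uses $O(w)$ bits and makes $N^{O(1)}$ calls. A state in layer zero needs one token, which is $b\le N$ bits.
\end{proof}

\begin{theorem}[Generation]\label{thm:generation}
For every $(L,w)$-transformer, prompt and seed, the next $n$ tokens can be generated exactly with
\[
O\Big((nbL\log N)^{2/3}+L^{3/2}\sqrt{nbw}\,\log N+Lw\Big)
\]
bits of working memory. If $L,w=n^{o(1)}$, this is $n^{2/3+o(1)}$.
\end{theorem}

\begin{proof}
Let $z$ contain the weights, the prompt and the seed, and let $x$ be the $nb$ bits of the generated tokens. To compute one bit of $x$, run Lemma~\ref{lem:forward} on the prompt followed by the earlier complete tokens, choose the next token, and output the required bit. This is a rule with $s=O(Lw)$ and $\ell=O(L\log N)$. Apply Theorem~\ref{thm:main}. The last claim uses $b+\log_2N\le w$.
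\end{proof}

The first term does not depend on the width of the model, and the prompt length enters only through $\log N$. If the prompt and seed can be read only once, we store them and add their length to the bound.

\subsection{One-Pass Streams}

When tokens come from a user or from fresh random bits, they carry information that the algorithm may have to keep. We show that it needs little else.

Say that a model \emph{remembers its first $m$ tokens} if distinct prefixes of length $m$ with positive probability induce distinct conditional distributions on the remaining $n-m$ tokens. A model that later quotes those tokens is one example.

\begin{theorem}[Streaming]\label{thm:stream}
Consider an $(L,w)$-transformer with $L,w=n^{o(1)}$.
\begin{enumerate}
\item A deterministic algorithm solves the streaming task exactly. On every stream, its total memory while processing the first $i$ tokens is at most
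\[
\Loss(a_{\le i})+n^{2/3+o(1)}\quad\text{bits.}
\]
\item Suppose that the model remembers its first $m$ tokens, and draw $a_{\le m}$ from the model. With probability at least $1-1/n$, any given deterministic algorithm for the streaming task holds at least
\[
\Loss(a_{\le m})-\log_2\big(n(mw+1)\big)
\]
bits after token $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The stored data.} Cut the stream into chunks of $c=\lceil n^{1/3}\rceil$ tokens. Associate an interval with each chunk as follows. Start from $[0,1)$. At each position $j$ of the chunk, divide the current interval in the proportions $p(\cdot\mid a_{<j})$, in vocabulary order, and keep the half-open part that belongs to $a_j$. All endpoints are multiples of $2^{-cw}$.

The final length $\pi$ is the conditional probability of the chunk. The final interval contains a dyadic interval of length $2^{-e}$, where
\[
e=\lceil\log_2(1/\pi)\rceil+1\le cw+1.
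\]
The \emph{codeword} of the chunk is the $e$-bit name of the leftmost such dyadic interval.

The algorithm stores the current position $i$, the concatenated codewords of the earlier chunks, and the tokens of the current chunk in a buffer. This takes at most
\[
\Loss(a_{\le i})+2n/c+cb+O(\log n)
\]
bits.

\emph{Recovering the text.} Let $z$ consist of the stored data and the weights. We describe a rule that generates the bits of $a_{\le i}$ from $z$. A token in the buffer is copied. Any other token $a_j$ is found from $z$ and the history $a_{<j}$ in three steps.
\begin{itemize}
\item Use Lemma~\ref{lem:forward} to compute the probability of each chunk before the one containing $j$. These probabilities determine the codeword lengths, and their running total locates the codeword for the chunk of $j$.
\item Read $cw+1$ bits from that location, padding with zeros if necessary, as a binary fraction $\xi$. These bits begin with the codeword, so $\xi$ lies in the final interval of the chunk.
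\item Compute the interval given by the tokens of the chunk before position $j$, and divide it according to $p(\cdot\mid a_{<j})$. The part containing $\xi$ belongs to $a_j$.
\end{itemize}
The rule makes at most $n$ forward passes and does arithmetic on $O(cw)$-bit numbers. Thus $s=O((L+c)w)=n^{1/3+o(1)}$ and $\log Q=O(L\log N)=n^{o(1)}$. By Theorem~\ref{thm:main}, any bit of $a_{\le i}$ can be recovered in additional space $n^{2/3+o(1)}$, without changing $z$.

\emph{Processing a token.} Append the token to the buffer. Produce the required output by Lemma~\ref{lem:forward}, serving each oracle call with the recovery procedure. If the buffer is full, compute its codeword in the same way, append the codeword, and empty the buffer. All of this uses $n^{2/3+o(1)}$ bits beyond the stored data, which proves the first statement.

\emph{The lower bound.} For a prefix $a$ of length $m$ and positive probability, let $\sigma(a)$ be the binary string in memory after reading it. If $\sigma(a)=\sigma(a')$, the algorithm gives the same answers along every continuation of the two prefixes. We count the memory at the moment after token $m$ has been read and before its answer is written, so that this answer is included. Induction along the continuations of positive probability shows that $a$ and $a'$ induce the same conditional distribution. Hence $\sigma$ is injective.

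Let $\Delta=\log_2(n(mw+1))$, and call $a$ \emph{bad} if $|\sigma(a)|<\Loss(a)-\Delta$. A bad prefix has probability $2^{-\Loss(a)}<2^{-|\sigma(a)|-\Delta}$, and it satisfies $|\sigma(a)|\le\Loss(a)\le mw$. At most $2^e$ prefixes have $|\sigma(a)|=e$. The bad prefixes therefore have total probability at most
\[
\sum_{e=0}^{mw}2^e\cdot2^{-e-\Delta}=\frac1n.\qedhere
\]
\end{proof}

The first statement holds for every stream, including streams chosen in response to earlier outputs. In particular, we may sample each token with fresh random bits and feed it back. The resulting text has exactly the model's distribution. The expected peak memory is at most the Shannon entropy of the text plus $n^{2/3+o(1)}$.

\subsection{Random-Access Machines and Chain of Thought}

We use the deterministic word RAM with a constant number of registers and with instructions computable in space linear in the word size. Its memory initially holds the input followed by zeros. Theorem~\ref{thm:main} charges essentially only for its writes.

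\begin{corollary}\label{cor:ram}
Suppose that a word RAM with $O(\log T)$-bit words runs for at most $T$ steps on an input of length at most $T$, and writes to memory at most $t$ times, where $1\le t\le T$. Given the input, $T$ and $t$, a deterministic Turing machine decides whether it accepts in space
\[
O\big(t^{2/3}\log^{4/3}T+\sqrt t\,\log^2T\big).
\]
In particular, RAM time $t$ can be simulated in space $O(t^{2/3}\log^{4/3}t)$ whenever $t$ is at least the input length.
\end{corollary}

\begin{proof}
For each write, form a record of $O(\log T)$ bits containing the address, the value, and the registers and program counter after the write. Append a final record with the outcome, and repeat it until there are $t+1$ records. Let $x$ be their concatenation.

To compute the next record, restart the machine from the last record, or from its initial state if there is none. Run it until it next writes or halts. Serve each load by scanning the records for the latest write to that address, and use the initial memory if there is no such write. This is a rule with $n=O(t\log T)$, $s=O(\log T)$ and $Q=T^{O(1)}$. Apply Theorem~\ref{thm:main} and keep only the last record.
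\end{proof}

The space hierarchy theorem~\cite{shl} provides a language that is decidable in deterministic space $O(m)$ on inputs of length $m$, but not in space $o(m)$. Our simulations turn it into unconditional lower bounds.

\begin{corollary}\label{cor:lower}
There is a language decidable in deterministic linear space such that:
\begin{enumerate}
\item no word RAM with $O(\log m)$-bit words decides it in time $o(m^{3/2}/\log^2m)$;
\item no transformer with fixed weights, depth and vocabulary, with $w=O(\log m)$ and greedy decoding, decides it by generating $o(m^{3/2}/\log m)$ tokens that end in an accept or reject token.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the language from the space hierarchy theorem, and suppose that such a machine or transformer exists. Simulate it with a cutoff of $m,2m,4m,\dots$ steps or tokens, reusing space, until it gives an answer. The last cutoff is $m$ or at most twice the true length of the computation.

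For the RAM, Corollary~\ref{cor:ram} with $t=o(m^{3/2}/\log^2m)$ gives space $o(m)$. For the transformer, Theorem~\ref{thm:generation} with $n=o(m^{3/2}/\log m)$ gives space
\[
O\big((n\log m)^{2/3}+\sqrt n\log^{3/2}m\big)=o(m).
\]
Both contradict the choice of the language.
\end{proof}

The second bound applies to full softmax attention. The same argument with the linear-space simulation of~\cite{ms} rules out only $o(m)$ tokens.

\section{Conclusion}

Linear memory is not inherent in autoregressive decoding. A transformer can be run exactly in the space needed to record what it failed to predict, plus $n^{2/3+o(1)}$ bits. The proof uses only that the history is append-only and that one step needs little space, which is why it also applies to random-access machines.

Two questions remain open. The first is the optimal exponent in Theorem~\ref{thm:main}. Reaching $1/2$ would fully extend Williams's bound to random access, and going below $1/2$ would improve it. The second is which natural classes of models allow a comparable saving in polynomial time.

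\begin{thebibliography}{99}
\small

\bibitem{amiri} A.~Amiri, X.~Huang, M.~Rofin and M.~Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. \emph{ICML}, 2025.

\bibitem{barron} A.~R.~Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.

\bibitem{bc} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 1992.

\bibitem{catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman. Computing with a full memory: catalytic space. \emph{STOC}, 2014.

\bibitem{tight} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova and B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

\bibitem{aniso} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova and B.~Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020, 2026.

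\bibitem{cm} J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. \emph{STOC}, 2024.

\bibitem{ct} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{deletang} G.~Del\'etang et al. Language modeling is compression. \emph{ICLR}, 2024.

\bibitem{goldreich} O.~Goldreich. On the Cook--Mertz tree evaluation procedure. \emph{ECCC}, 2024.

\bibitem{hlmw} J.~Y.~Halpern, M.~C.~Loui, A.~R.~Meyer and D.~Weise. On time versus space III. \emph{Math. Systems Theory}, 1986.

\bibitem{ho} T.~Haris and K.~Onak. Compression barriers for autoregressive transformers. \emph{COLT}, 2025. arXiv:2502.15955.

\bibitem{hard} L.~Haverbeck, C.~Amo Alonso, A.~F.~Posada-Moreno, S.~Trimpe and M.~Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

\bibitem{hpv} J.~Hopcroft, W.~Paul and L.~Valiant. On time versus space. \emph{J. ACM}, 1977.

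\bibitem{balancekv} E.~Kochetkova, K.~Sheth, I.~Han, A.~Zandieh and M.~Kapralov. Streaming attention approximation via discrepancy theory. \emph{NeurIPS}, 2025. arXiv:2502.07861.

\bibitem{lak} E.~Liberty, A.~Andoni and E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

\bibitem{ms} W.~Merrill and A.~Sabharwal. The expressive power of transformers with chain of thought. \emph{ICLR}, 2024.

\bibitem{onetape} OpenAI. Simulating one-tape time in two-fifths-power space. Preprint, 2026. Title and statement cited from memory.

\bibitem{pr} W.~Paul and R.~Reischuk. On time versus space II. \emph{J. Comput. Syst. Sci.}, 1981.

\bibitem{savitch} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 1970.

\bibitem{shl} R.~E.~Stearns, J.~Hartmanis and P.~M.~Lewis. Hierarchies of memory limited computations. \emph{Symposium on Switching Circuit Theory and Logical Design}, 1965.

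\bibitem{williams} R.~R.~Williams. Simulating time with square-root space. \emph{STOC}, 2025.

\bibitem{subgen} A.~Zandieh, I.~Han, V.~Mirrokni and A.~Karbasi. SubGen: token generation in sublinear time and memory. arXiv:2402.06082, 2024.

\end{thebibliography}

\end{document}
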